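# A SHARP $L_1$ LAW OF LARGE NUMBERS FOR MARTINGALE DIFFERENCES OF FINITE ORDER WITH TAIL INDEX BETWEEN ONE AND TWO

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** A sequence is a martingale difference sequence of order $r$ if each term has conditional mean zero given any $r$ or fewer of its predecessors. We show that the average of $n$ such terms obeys the truncated Chebyshev inequality for martingales, with $n$ replaced by $\min(n,r^2)$. If the terms have a common law with both tails of exact order $x^{-p}$, $1<p<2$, then the largest possible $L_1$ norm of the average is of exact order $\min(n,r^2)^{-(1-1/p)}$. We also find, for equal weights, the order in $n$ and $r$ of the best constant in an $L_1$ inequality of Datta and Hannan.

*AMS subject classifications.* Primary 60F25, secondary 60E15, 60G42, 60G09.

*Key words and phrases.* Laws of large numbers, $L_1$ convergence, limited conditioning, exchangeability, uniform convergence.

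## 1. Introduction

The $L_1$ law of large numbers (LLN) for martingale differences is classical; see von Bahr and Esseen (1965), Chow (1971) and Chandra (1989). Datta and Hannan (1997) obtained a version with general weights which is uniform over a totally bounded parameter space. Its basis is a pointwise inequality which, for the ordinary average $\bar X_n$, reads

$$E|\bar X_n|\le Mn^{-1/2}+2n^{-1}\sum_{k=1}^nE(|X_k|-M)_+,\qquad M>0. \quad\dots(1.1)$$

They remark that their argument also covers pairwise independent summands. In both cases the truncated summands can be recentered so as to become orthogonal.

We ask how far the conditioning in this result can be reduced. Suppose that each summand is known to be centered only given any $r$ of its predecessors. Martingale differences have this property for every $r$, and centered pairwise independent variables have it for $r=1$. With finite variances, $r=1$ already gives orthogonality. Without them one has to truncate, and the recentering argument is no longer available.

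It turns out that the relevant sample size is $N=\min(n,r^2)$. Assuming only first moments, we prove that

$$P(|\bar X_n|>t)\le \frac Cn\sum_{k=1}^nE\min\Big(\frac{|X_k|}{t},\frac{X_k^2}{Nt^2}\Big) \quad\dots(1.2)$$

with an absolute constant $C$. We then construct examples showing that $N$ cannot be replaced by anything of larger order. For any fixed mean zero marginal law with both tails of exact order $x^{-p}$, $1<p<2$, the worst case satisfies

$$\sup E|\bar X_n|\asymp\min(n,r^2)^{-(1-1/p)}, \quad\dots(1.3)$$

uniformly in $n$ and $r$. For these laws, the martingale rate is therefore guaranteed precisely when $r$ is at least of order $\sqrt n$. The same threshold governs (1.1) itself: the least factor by which its right side must be multiplied is of exact order $1+n^{1/4}r^{-1/2}$.

Any $r+1$ of our summands form an ordinary martingale difference sequence. The classical results, applied to blocks, thus give the upper bound in (1.3) with $r$ in place of $r^2$, and we know of no better bound in the literature. Von Bahr and Esseen (1965) need centering only given the preceding partial sum, but that sum involves the whole past. Chen, Bai and Sung (2014) extend their inequality to pairwise independent variables. Landers and Rogge (1997) and Janisch (2021) prove laws of large numbers for nonnegative uncorrelated variables. None of these hypotheses follows from ours.

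The square in $r^2$ has precedents in other subjects. Chebyshev polynomials produce a $\sqrt n$ threshold in approximate inclusion-exclusion (Linial and Nisan, 1990). The exponent $2(1-1/p)$ occurs in quantum summation (Heinrich, 2002), and quantum algorithms give rise to bounded polynomials of low degree (Beals et al., 2001). The rational function (2.3) below was suggested by the eigenvalue analysis in the quantum mean estimator of Kothari and O'Donnell (2023). Our problem requires in addition that the polynomials depend only on the past and that their errors can be summed along the sequence. No result from quantum computation is used.

Section 2 proves (1.2) and Section 3 contains the examples. In Section 4 we give two applications to uniform laws.

## 2. The Setting, Definitions and the Main Inequality

Let $r$ be a positive integer. A sequence $X_1,X_2,\dots$ of integrable random variables is a *martingale difference sequence of order $r$*, or briefly is *of order $r$*, if

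$$E(X_k\mid X_j,\ j\in J)=0\quad\text{for all }k\text{ and all }J\subset\{1,\dots,k-1\}\text{ with }|J|\le r. \quad\dots(2.1)$$

By *weights* we mean nonnegative numbers $a_k$ with sum one. We assume $\sum a_kE|X_k|<\infty$ and put

$$T=\sum_ka_kX_k,\qquad N=\min\big(r^2,\ 1/\max_ka_k\big).$$

The letters $C$ and $c$ denote positive constants which may change from line to line. They are absolute unless a subscript shows otherwise.

**THEOREM 2.1.** *If $\{X_k\}$ is of order $r$, then for every $t>0$,*

$$P(|T|>t)\le C\sum_ka_kE\min\Big(\frac{|X_k|}{t},\frac{X_k^2}{Nt^2}\Big). \quad\dots(2.2)$$

PROOF. By passage to the limit, it suffices to treat a partial sum $T=\sum_{k\le n}a_kX_k$. If $N<64$, apply Markov's inequality to

$$|T|\le t/2+\sum a_k|X_k|1\{|X_k|>t/2\}.$$

This gives (2.2) with $C=256$. Assume then that $N\ge64$ and let $\ell=\lfloor\sqrt N/8\rfloor$. Thus $8\ell\le r$, $a_k\ell^2\le1$ and $\ell\ge\sqrt N/16$. For a number $\tau>0$ to be chosen, put

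$$v_k=\frac{X_k}{\ell\tau},\qquad b(v)=\min(\ell|v|,v^2),\qquad B=\sum_{k\le n}a_kb(v_k).$$

We construct a process $\Psi_k$ in the unit disc which starts at 1, has nearly constant expectation, and ends near 0 if $|T|/\tau$ is large and $B\le 1$.

*Step 1: the process.* For complex $z$ and $0\le k\le n$, define

$$G_k(z)=2z-(1+z^2)\sum_{j\le k}\frac{a_jv_j}{1+zv_j}=\Big(2-\sum_{j\le k}a_j\Big)z+\sum_{j\le k}a_j\frac{z-v_j}{1+zv_j}. \quad\dots(2.3)$$

The first expression shows that $G_k(i)=2i$. For real $v$, the imaginary part of $(z-v)/(1+zv)$ is $(1+v^2)\operatorname{Im}z/|1+zv|^2$. The second expression therefore gives $\operatorname{Im}G_k(z)/\operatorname{Im}z\ge1$ off the real axis.

It follows that the real rational function $1/G_k$ vanishes at infinity and has only simple real poles, with positive residues. Hence

$$\frac1{G_k(z)}=\sum_h\frac{\rho_h}{z-\xi_h},\qquad \rho_h>0,\qquad \sum_h\frac{\rho_h}{1+\xi_h^2}=\frac12, \quad\dots(2.4)$$

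where the last identity comes from the imaginary parts at $z=i$.

Let

$$w(z)=\frac{1-iz}{1+iz},\qquad \kappa(z)=\Big(\frac{1-w(z)^\ell}{2i\ell z}\Big)^8.$$

The only pole of $\kappa$ is at $i$, and its order is $8\ell$. Also $\kappa(0)=1$, and $\kappa(z)=O(|z|^{-8})$ at infinity. For real $\xi=\tan\theta$,

$$|\kappa(\xi)|=\Big|\frac{\sin\ell\theta}{\ell\tan\theta}\Big|^8\le\cos^8\theta\le\frac1{1+\xi^2}. \quad\dots(2.5)$$

Let $\Gamma$ be the line $\operatorname{Im}z=1/(2\ell)$, oriented from left to right, and write $y=\ell|z|$. On $\Gamma$ we have

$$y\ge\tfrac12,\qquad |1/G_k|\le2\ell,\qquad \tfrac34\le|1+z^2|\le5y^2,\qquad |w|^\ell\le\Big(\frac{2\ell+1}{2\ell-1}\Big)^\ell\le3.$$

In particular $|\kappa|\le(2/y)^8$ there, so that

$$\int_\Gamma|\kappa(z)|\,y^6\,|dz|\le C/\ell. \quad\dots(2.6)$$

Define

$$\Psi_k=\frac i\pi\int_\Gamma\frac{\kappa(z)}{G_k(z)}\,dz.$$

Closing the contour downward gives $\Psi_k=2\sum_h\rho_h\kappa(\xi_h)$. Thus $\Psi_0=1$, and $|\Psi_k|\le1$ by (2.4) and (2.5).

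*Step 2: the use of (2.1).* Let

$$\phi_k=\frac i\pi\int_\Gamma\frac{\kappa(z)(1+z^2)}{G_{k-1}(z)^2}\,dz.$$

Closing the contour upward shows that $\phi_k$ is $-2$ times the residue of the integrand at $i$. Near $i$, expand $G_{k-1}^{-2}$ in powers of $G_{k-1}-2i$. The coefficients are nonrandom. Since $G_{k-1}-2i$ vanishes at $i$, only powers less than $8\ell\le r$ contribute to the residue.

Multiply out these powers using the first expression in (2.3), and note that $|v/(1+zv)|\le1/\operatorname{Im}z$ near $i$. We find that $\phi_k$ is a finite sum of bounded Borel functions, each depending on at most $r$ of $X_1,\dots,X_{k-1}$. By (2.1),

$$E(v_k\phi_k)=0. \quad\dots(2.7)$$

*Step 3: the increments.* For $z\in\Gamma$ and real $v$,

$$|1+zv|\ge\frac{|v|}{2\ell},\qquad |1+zv|\ge|z|\,|\operatorname{Im}(1/z)|=\frac1{2y}.$$

Hence $|v/(1+zv)|\le4y\min(\ell,|v|)$. For $D_k=G_k-G_{k-1}$, this yields

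$$|D_k|^2\le Ca_k^2y^6b(v_k),\qquad |D_k+a_kv_k(1+z^2)|\le Ca_ky^4b(v_k)/\ell. \quad\dots(2.8)$$

Use the identity

$$\frac1{G_k}-\frac1{G_{k-1}}=-\frac{D_k}{G_{k-1}^2}+\frac{D_k^2}{G_kG_{k-1}^2}.$$

Together with (2.8) and $a_k\ell^2\le1$, it gives

$$\Big|\frac1{G_k}-\frac1{G_{k-1}}-\frac{a_kv_k(1+z^2)}{G_{k-1}^2}\Big|\le C\ell a_ky^6b(v_k).$$

By (2.6), therefore, $|\Psi_k-\Psi_{k-1}-a_kv_k\phi_k|\le Ca_kb(v_k)$. Summing and using (2.7), we obtain

$$E(1-\operatorname{Re}\Psi_n)\le C\,EB. \quad\dots(2.9)$$

*Step 4: the final value.* Put $V=\sum_{k\le n}a_kv_k=T/(\ell\tau)$. By (2.8), on $\Gamma$ we have $G_n=2z-(1+z^2)V+R$ with $|R|\le Cy^4B/\ell$. Hence

$$\Big|\frac V{G_n}\Big|=\frac1{|1+z^2|}\Big|\frac{2z+R}{G_n}-1\Big|\le Cy^6(1+B).$$

By (2.6), $|T|\,|\Psi_n|\le C_0\tau(1+B)$ for an absolute constant $C_0$. Choose $\tau=t/(4C_0)$. Then $|T|>t$ and $B\le1$ together imply $|\Psi_n|<1/2$. Since $1-\operatorname{Re}\Psi_n\ge0$, (2.9) gives

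$$P(|T|>t)\le EB+2E(1-\operatorname{Re}\Psi_n)\le C\,EB.$$

As $b(v_k)=\min(|X_k|/\tau,\,X_k^2/(\ell\tau)^2)$ and $\ell^2\ge N/256$, this proves (2.2). □

REMARK 2.1. The theorem also holds for Bochner integrable summands in a separable real Hilbert space, with norms in place of absolute values. By projection it suffices to consider finite dimensions. Apply (2.2) to $\langle g,X_k\rangle$ and integrate over an independent standard Gaussian vector $g$. If $Z$ is standard normal, the left side is at least $P(|Z|\ge1)P(\|T\|>t)$. The right side is at most $E\max(|Z|,Z^2)$ times the corresponding expression in $\|X_k\|$.

REMARK 2.2. Suppose that $P(|X_k|>x)\le x^{-p}$ for all $k$ and $x>0$, where $1<p<2$. With $U=|X_k|/(Nt)$, the expectation in (2.2) equals $NE\min(U,U^2)\le C_pN(Nt)^{-p}$. Hence

$$P(|T|>t)\le C_pN^{1-p}t^{-p},\qquad E|T|\le C_pN^{-(1-1/p)}, \quad\dots(2.10)$$

the second bound following by integration. By Remark 2.1, the same holds in Hilbert space.

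## 3. A Discussion of Sharpness

In this section we show that the dependence on $r$ found above is the right one, and we determine what becomes of (1.1).

Our examples are mixtures of i.i.d. sequences. For a measure $Q$ on the line, write

$$m(Q)=\int x\,dQ,\qquad u(Q)=\int|x|\,dQ.$$

Draw a law $Q$ from a probability measure $\pi$ with $\int u\,d\pi<\infty$, and given $Q$, let the $X_k$ be i.i.d. with law $Q$. If

$$\int m(Q)\,Q^{\otimes r}\,\pi(dQ)=0, \quad\dots(3.1)$$

then each $X_k$ has conditional mean zero given any $r$ other terms. On the other hand, Jensen's inequality gives, for all weights,

$$E\Big|\sum a_kX_k\Big|\ge\int|m|\,d\pi. \quad\dots(3.2)$$

We shall start with a measure $\pi$ for which the right side of (3.2) is large. We then remove the error in (3.1) by adding laws which charge larger and larger values. The first lemma shows that, on average, these laws need only put mass of order $r^{-2}$ on the new values.

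We use two classical inequalities for a polynomial $f$ of degree $q$ on $[-1,1]$: Markov's, $|f'|\le q^2\max|f|$, and Bernstein's, $|f'(x)|\le q(1-x^2)^{-1/2}\max|f|$ (see Borwein and Erdélyi, 1995). Put $\eta=1/(16r^2)$.

**LEMMA 3.1.** *There are signed measures $\lambda_0,\lambda_1$ on $[\eta,1]$, with $\int(1+r^2t)\,|\lambda_i|(dt)\le40$ for $i=0,1$, such that every polynomial $f$ of degree at most $r$ satisfies*

$$f(0)=\int f\,d\lambda_0,\qquad f'(0)=r^2\int f\,d\lambda_1.$$

PROOF. Let $\|f\|_*=\max_{[\eta,1]}|f(t)|/(1+r^2t)$. The formula $h(\sin^2\theta)=\sin^2r\theta/(r^2\sin^2\theta)$ defines a polynomial $h$ of degree $r-1$. It satisfies $h(0)=1$, and on $[0,1]$ it satisfies $0\le h\le1$ and $(1+r^2t)h(t)\le2$.

Let $A=\max_{[0,1]}|fh|$. Markov's inequality gives $|(fh)'|\le8r^2A$ and $|h'|\le2r^2$ on $[0,1]$. Thus

$$A\le2\|f\|_*+8r^2\eta A=2\|f\|_*+A/2.$$

It follows that $|f(0)|\le A\le4\|f\|_*$ and

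$$|f'(0)|=|(fh)'(0)-f(0)h'(0)|\le40r^2\|f\|_*.$$

The Hahn–Banach and Riesz representation theorems complete the proof. □

The formulas apply coordinatewise to vector valued polynomials. For $j\ge0$, let

$$x_j=32r^22^j,\qquad s_j=\frac{\delta_{x_j}+\delta_{-x_j}}2,\qquad e_j=\frac{\delta_{x_j}-\delta_{-x_j}}{2x_j}.$$

The signed measure $e_j$ has total mass zero, $m(e_j)=1$, $u(e_j)=0$ and $|e_j|=s_j/x_j$. Note also that $\eta=2/x_0$.

Call a finite positive measure $\pi$ *balanced at level $j$* if it is carried by laws $Q$ on $\{0,\pm1,\pm x_0,\dots,\pm x_j\}$ with $|m(Q)|\le2^j$, and

$$\int m(Q)\,\big(Q-m(Q)e_j\big)^{\otimes r}\,\pi(dQ)=0.$$

**LEMMA 3.2.** *Let $1<p<2$, let $\pi_0$ be balanced at level $0$, and put $H_0=\int m^2(1+u)\,d\pi_0$. There is a positive measure $\pi'$ of mass at most $C_pH_0$ such that $\pi_0+\pi'$ satisfies (3.1) and*

$$\iint(|x|-v)_+\,Q(dx)\,\pi'(dQ)\le C_pH_0\min\{1,(v/r^2)^{1-p}\},\qquad v\ge0. \quad\dots(3.3)$$

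PROOF. Suppose that $\pi_j$ is balanced at level $j$, and put

$$H_j=\int m^2(1+2^{-j}u)\,d\pi_j.$$

We add to $\pi_j$ a measure which makes it balanced at level $j+1$. For a law $Q$ with mean $m$, and $0\le\theta\le1$, let

$$\nu_\theta=Q-m\{(1-\theta)e_j+\theta e_{j+1}\}.$$

This signed measure has mass one and mean zero. Write $\partial(\nu;\beta)$ for the derivative of $(\nu+t\beta)^{\otimes r}$ at $t=0$; it is linear in $\beta$. Since $\pi_j$ is balanced at level $j$,

$$\int m\,(Q-me_{j+1})^{\otimes r}d\pi_j=\int m^2\int_0^1\partial(\nu_\theta;e_j-e_{j+1})\,d\theta\,d\pi_j. \quad\dots(3.4)$$

The laws $R_\pm=\frac23\delta_{\pm x_j}+\frac13\delta_{\mp x_{j+1}}$ have mean zero, and

$$e_j-e_{j+1}=\frac3{4x_j}\{(R_+-\nu_\theta)-(R_--\nu_\theta)\}.$$

Consider the signed measures

$$\nu=(1-t')\{(1-t)\nu_\theta+tR_\pm\}+t'\,\frac{s_j+s_{j+1}}2,$$

which again have mass one and mean zero. Apply Lemma 3.1 to $\nu^{\otimes r}$, with $\lambda_1$ in the variable $t$ and $\lambda_0$ in the variable $t'$. It shows that (3.4) equals $\int\nu^{\otimes r}d\omega$, where $\omega$ is the following signed measure on the parameters $(Q,\theta,\pm,t,t')$:

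$$d\omega=\pm\frac{3r^2}{4x_j}\,m^2\,\pi_j(dQ)\,d\theta\,\lambda_1(dt)\,\lambda_0(dt').$$

Let $\sigma=d\omega/d|\omega|\in\{-1,1\}$ and $\epsilon_j=2^{-(2-p)j}$. Put

$$Q'=\nu-\sigma\epsilon_j2^je_{j+1}.$$

The terms of $Q'$ involving $e_j$ and $e_{j+1}$ are dominated in absolute value by

$$2^j|e_j|+2^{j+1}|e_{j+1}|=\eta\,\frac{s_j+s_{j+1}}2.$$

Since $t'\ge\eta$, $Q'$ is a probability measure. Its mean is $-\sigma\epsilon_j2^j$.

Let $\pi_j'$ be the image of $|\omega|/(\epsilon_j2^j)$ under the map to $Q'$. Then

$$\int m(Q')\big(Q'-m(Q')e_{j+1}\big)^{\otimes r}d\pi_j'=-\int\nu^{\otimes r}d\omega.$$

Hence $\pi_{j+1}=\pi_j+\pi_j'$ is balanced at level $j+1$.

Next we estimate $\pi_j'$. We have $u(Q')\le u(Q)+2x_j(t+t')$. The bounds in Lemma 3.1 therefore give

$$\int(1+2^{-j}u)\,d\pi_j'\le C4^{-j}H_j/\epsilon_j.$$

Since $m^2=\epsilon_j^24^j$ under $\pi_j'$, it follows that $H_{j+1}\le(1+C\epsilon_j)H_j$. Because $p<2$, the $\epsilon_j$ are summable. Thus $H_j\le C_pH_0$, and

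$$\int(1+2^{-j}u)\,d\pi_j'\le C_pH_02^{-pj}. \quad\dots(3.5)$$

Set $\pi'=\sum_j\pi_j'$. By (3.5), its mass is at most $C_pH_0$. The contribution of $\pi_j'$ to the left side of (3.3) is at most $C_pH_02^{-(p-1)j}$, and it is zero unless $x_{j+1}>v$. Summation proves (3.3).

Finally, the total variation norm of $Q^{\otimes r}-(Q-me_j)^{\otimes r}$ is at most $(1+|m|/x_j)^r-1$, which is at most $C_r|m|/x_j$ under $\pi_j$. So the norm of $\int mQ^{\otimes r}d\pi_j$ is at most $C_rH_j/x_j$, which tends to zero. As $|m|\le u$ is integrable under $\pi_0+\pi'$, (3.1) follows. □

**THEOREM 3.1.** *Let $1<p<2$. Let $\mu$ be a mean zero law such that both $x^p\mu(x,\infty)$ and $x^p\mu(-\infty,-x)$ are bounded away from $0$ and $\infty$ for $x\ge1$.*

(a) *For every $r$ there is an exchangeable sequence with marginal law $\mu$, in which each term has conditional mean zero given any $r$ others, such that for all weights*

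$$E\Big|\sum a_kX_k\Big|\ge c_\mu r^{-2(1-1/p)}.$$

(b) *Let $W_{n,r}$ be the supremum of $E|\bar X_n|$ over all sequences of order $r$ with common marginal law $\mu$. Then, for all $n$ and $r$,*

$$c_\mu\min(n,r^2)^{-(1-1/p)}\le W_{n,r}\le C_\mu\min(n,r^2)^{-(1-1/p)}.$$

PROOF. (a) Let $\pi_0$ give mass $1/2$ to each of

$$Q_\pm=(1-x_0^{-1})\delta_0+x_0^{-1}\delta_{\pm x_0}.$$

Their means are $\pm1$, and $Q_+-e_0=Q_-+e_0$. So $\pi_0$ is balanced at level 0, with $H_0=2$.

Take $\pi'$ from Lemma 3.2. Multiply $\pi_0+\pi'$ by a small constant $\gamma=\gamma_\mu$, and complete it to a probability measure by putting the remaining mass on the law $\delta_0$. Then multiply all the variables by $\tau=r^{-2(1-1/p)}$. The resulting mixture satisfies (3.1), and $\int|m|\,d\pi\ge\gamma\tau$. By (3.3) and the form of $Q_\pm$, its marginal law $\mu'$ satisfies

$$\int(|x|-v)_+\,d\mu'\le C_p\gamma\tau\min\{1,(v/(\tau r^2))^{1-p}\}\le C_p\gamma\min(1,v^{1-p}),\qquad v\ge0.$$

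By hypothesis, $\int(\pm x-v)_+d\mu\ge c_\mu\min(1,v^{1-p})$ for both signs. Both laws have mean zero. Hence, for $\gamma$ small enough, $\int(x-v)_+d\mu'\le\int(x-v)_+d\mu$ for all real $v$.

For laws with equal means, this inequality implies the existence of a Markov kernel $L$ such that $\mu'L=\mu$ and $L(x,\cdot)$ has mean $x$ (Strassen, 1965). Replace each $Q$ by $QL$. This preserves $m(Q)$ and (3.1), and makes the marginal law exactly $\mu$. Now use (3.2).

(b) The upper bound is (2.10), after a change of scale. For i.i.d. variables with law $\mu$, symmetrization gives

$$E|\bar X_n|\ge(2n)^{-1}E\max_{k\le n}|X_k|\ge c_\mu n^{-(1-1/p)}.$$

The lower bound is the larger of this bound and the one in (a). □

We now return to (1.1). Let $K(n,r)$ be the least constant such that

$$E|\bar X_n|\le K(n,r)\Big\{Mn^{-1/2}+n^{-1}\sum_{k=1}^nE(|X_k|-M)_+\Big\}$$

for all $M>0$ and all sequences of order $r$.

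**THEOREM 3.2.** *For all $n$ and $r$,*

$$c\,(1+n^{1/4}r^{-1/2})\le K(n,r)\le C\,(1+n^{1/4}r^{-1/2}).$$

PROOF. By scaling, take $M=1$. Write $\psi=n^{-1}\sum_{k\le n}E(|X_k|-1)_+$.

First consider the upper bound. We may decrease $r$ so that $r\le\sqrt n$. Let $\ell$ be the largest odd integer with $2\ell-1\le r$, so that $r/4\le\ell\le r$. Define an even polynomial $g$ of degree $2\ell$ by

$$g(0)=g'(0)=0,\qquad g''(\sin\theta)=\frac{\sin^2\ell\theta}{\ell\sin^2\theta}.$$

On $[-1,1]$ we have $0\le g''(x)\le\min(\ell,1/(\ell x^2))$, and $g''(x)\ge c\ell$ for $|x|\le1/\ell$. Hence $|g'|\le2$ and $g(x)\ge c\min(|x|,\ell x^2)$ on $[-1,1]$.

Let $U_k=(-1\vee X_k)\wedge1$ and $Z_k=n^{-1}\sum_{j\le k}U_j$. Since $g'$ has degree at most $r$, (2.1) gives $EX_kg'(Z_{k-1})=0$. Therefore $|EU_kg'(Z_{k-1})|\le2E(|X_k|-1)_+$, and Taylor's formula yields

$$Eg(Z_n)\le2\psi+\ell/(2n).$$

Now $|x|\le C\{g(x)+(g(x)/\ell)^{1/2}\}$ on $[-1,1]$. By Jensen's inequality and $\ell\le\sqrt n$,

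$$E|\bar X_n|\le\psi+E|Z_n|\le C\{\psi+n^{-1/2}+(\psi/r)^{1/2}\}.$$

The upper bound follows because $(\psi/r)^{1/2}\le n^{1/4}r^{-1/2}(\psi+n^{-1/2})$.

Next consider the lower bound. Independent signs show that $K(n,r)\ge c$. For the other term, let

$$s=\frac{\delta_1+\delta_{-1}}2,\qquad e=\frac{\delta_1-\delta_{-1}}2,\qquad \alpha=\tfrac12r^{-1/2}n^{-1/4}.$$

Give mass $1/2$ to each of the laws $s\pm\alpha e$. Their contribution to the balance equation at level 0 is

$$\tfrac\alpha2\{f(\alpha)-f(-\alpha)\},\qquad\text{where } f(y)=\{s+y(e-e_0)\}^{\otimes r}.$$

Since $\alpha\le1/2$, Bernstein's inequality and the Hahn–Banach theorem represent this as $\int f\,d\lambda$, for a signed measure $\lambda$ on $[-1,1]$ of total variation at most $2r\alpha^2$. By Lemma 3.1 it equals $\int\nu^{\otimes r}d\omega$, where

$$\nu=(1-t)\{s+y(e-e_0)\}+ts_0,\qquad d\omega=\lambda(dy)\,\lambda_0(dt).$$

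Let $\sigma=d\omega/d|\omega|$ and $Q'=\nu-\sigma e_0$. Since $s+ye\ge0$ and $2|e_0|=\eta s_0\le ts_0$, $Q'$ is a law. Its mean is $-\sigma$, and $u(Q')\le1+32r^2t$. Thus

$$\int(1+u(Q'))\,d|\omega|\le Cr\alpha^2.$$

Add the image of $|\omega|$ under $Q'$ to the two original masses. The result $\pi_0$ is balanced at level 0, and $H_0\le Cr\alpha^2\le Cn^{-1/2}$.

Apply Lemma 3.2 with $p=3/2$. The measure $\pi_0+\pi'$ has mass between 1 and $C$; normalize it. The two original laws are carried by $[-1,1]$, so the resulting sequence of order $r$ has $\psi\le Cn^{-1/2}$. By (3.2), $E|\bar X_n|\ge c\alpha$. Hence $K(n,r)\ge c\alpha\sqrt n$, as required. □

REMARK 3.1. Along a sequence of orders $r_n$, the constant $K(n,r_n)$ is bounded if and only if $\liminf r_n/\sqrt n>0$. For $\mu$ as in Theorem 3.1, the same condition is necessary and sufficient for $W_{n,r_n}=O(n^{-(1-1/p)})$. The boundary index $p=2$ is not covered by Theorem 3.1.

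## 4. Applications to Uniform Laws

We describe two consequences for random functions $Y_k$ on a nonempty totally bounded metric space $(S,d)$. Here $\|\cdot\|$ is the sup norm. As in Datta and Hannan (1997), the suprema involved are taken to be measurable.

4.1. *The conditioning needed for the uniform $L_1$-LLN.* For each $n$, let $a_{k,n}$ be weights, with $\sum_ka_{k,n}^2\to0$, and let $\mathcal P_n$ be a family of probability measures. The $Y_k$ may depend on $n$ and $P$. Let $E_k$ denote conditional expectation given the functions $Y_j$, $j<k$, and put

$$V_k(s;\rho)=\sup\{|Y_k(t)-Y_k(s)|:d(t,s)<\rho\}.$$

For this filtration and centered summands, the conditions of Datta and Hannan are

$$\lim_{M\to\infty}\limsup_n\sup_{P\in\mathcal P_n}\sum_ka_{k,n}E(\|Y_k\|-M)_+=0, \quad\dots(4.1)$$

$$\lim_{\rho\to0}\limsup_n\sup_{P\in\mathcal P_n}E\Big\|\sum_ka_{k,n}E_kV_k(\cdot\,;\rho)\Big\|=0. \quad\dots(4.2)$$

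**COROLLARY 4.1.** *Suppose that (4.1) and (4.2) hold, and that $\{Y_k(s)\}_k$ is of order $r_n$ for each $s\in S$ and $P\in\mathcal P_n$. If $r_n\to\infty$, then*

$$\sup_{P\in\mathcal P_n}E\Big\|\sum_ka_{k,n}Y_k\Big\|\to0.$$

*If $r_n\not\to\infty$, then for any $S$ and any such weights there is a model satisfying the hypotheses for which this conclusion fails.*

PROOF. If $r_n\to\infty$, then $N\to\infty$. We have

$$\min\Big(\frac{|x|}t,\frac{x^2}{Nt^2}\Big)\le\frac{4M^2}{Nt^2}+\frac2t(|x|-M)_+.$$

Thus Theorem 2.1 and (4.1) give convergence in probability at each $s$, uniformly in $P$. By convexity of $(|x|-M)_+$, the weighted sums inherit the uniform integrability in (4.1). So the convergence also holds in $L_1$, uniformly in $P$.

The rest is the covering argument of Datta and Hannan. If $\rho$-balls with centers $s_1,\dots,s_g$ cover $S$, then $\|\sum_ka_{k,n}Y_k\|$ is at most

$$\sum_{i\le g}\Big\{\Big|\sum_ka_{k,n}Y_k(s_i)\Big|+\Big|\sum_ka_{k,n}(V_k-E_kV_k)(s_i;\rho)\Big|\Big\}+\Big\|\sum_ka_{k,n}E_kV_k(\cdot\,;\rho)\Big\|.$$

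The variables $(V_k-E_kV_k)(s_i;\rho)$ are ordinary martingale differences. They are bounded in absolute value by $2(\|Y_k\|+E_k\|Y_k\|)$, so the preceding paragraph applies to them as well. Let $n\to\infty$, and then use (4.2).

If $r_n\le r$ along a subsequence, take $Y_k(s)=X_k$ from Theorem 3.1(a) along that subsequence, and $Y_k=0$ otherwise. □

4.2. *The uniform rate for smooth summands.* Let $\mathcal H\ne\{0\}$ be a separable Hilbert space of real functions on $S$ whose norm dominates a positive multiple of the sup norm. An example is a Sobolev space of order greater than $D/2$ on $[0,1]^D$. Consider all $\mathcal H$-valued sequences of order $r$ with $P(\|Y_k\|_{\mathcal H}>x)\le x^{-p}$, where $1<p<2$. Over this class,

$$\sup E\Big\|n^{-1}\sum_{k=1}^nY_k\Big\|\asymp\min(n,r^2)^{-(1-1/p)}, \quad\dots(4.3)$$

with constants depending only on $p$ and $\mathcal H$. The upper bound is Remark 2.2. For the lower bound, take $Y_k=X_kf$, with $f$ a unit vector of $\mathcal H$, and apply Theorem 3.1(b) to the symmetric Pareto law.

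As an illustration, consider nonlinear regression with experiments $\zeta_k$, regression function $f(\zeta,s)$ and errors $\varepsilon_k$. The noise enters differences of the least squares criterion through $n^{-1}\sum\varepsilon_kf(\zeta_k,s)$. Suppose that $\zeta\mapsto f(\zeta,\cdot)$ is a bounded measurable map into $\mathcal H$ and that $P(|\varepsilon_k|>x)\le x^{-p}$. Suppose also that each error is centered given its own experiment and any $r$ earlier pairs $(\zeta_j,\varepsilon_j)$. Then the upper bound in (4.3) applies. Once $r\ge\sqrt n$, the noise term is $O(n^{-(1-1/p)})$ in $L_1$, uniformly in $s$, just as it is when the errors are centered given the entire history.
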